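# Which Postulates of Iterated Revision Allow Universal Learning from Conjunctive Data?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditioning and lexicographic revision can identify in the limit every identifiable epistemic state. We prove a converse in the model where an observation is a finite set of atoms. For all $n$ and $d$ there is a finite epistemic state on which every successful AGM agent reproduces conditioning on an $n$-element linear order, for all consistent input sequences of length at most $d$. The agent may depend on its whole history.

This classifies the universally quantified postulates of iterated revision, of any depth and with conjunctions of inputs, that neither compare two refuted worlds nor concern beliefs after inconsistent data. A set of such postulates is compatible with universal AGM learning if and only if lexicographic revision satisfies each of them on finite linear orders. Hence there is a strongest compatible set, every incompatibility shows up on a finite state, and compatibility of a postulate is coNP-complete. The restriction concerning refuted worlds and inconsistent data can be dropped if the learner must also tolerate finitely many errors, each refuted by later true data.

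---

A postulate of iterated belief revision is usually defended by examples and attacked by counterexamples. Learning theory offers another test: does obeying the postulate ever prevent an agent from finding a truth that could otherwise be found? A constraint that does so is called *restrictive* (Osherson, Stob, & Weinstein, 1986).

One line of research applies this test to revision. Martin & Osherson (1997) study inquiry driven by the revision of theories, and Kelly (1999) compares the learning power of several iterated operators. Gierasimczuk (2010, Chapter 4), whose framework we use, proves that conditioning and lexicographic revision are *universal*: with suitable priors they identify every identifiable epistemic state. She also proves that minimal revision is not. Baltag, Gierasimczuk, & Smets (2016, 2019) develop these results and extend the universality of conditioning to arbitrary questions. Baccini, Christoff, Gierasimczuk, & Verbrugge (2025) find classes of states that minimal revision does learn, and characterize successful priors.

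A second line is axiomatic. It begins with Darwiche & Pearl (1997) and contains many competing additions to their postulates (Nayak, Pagnucco, & Peppas, 2003; Booth & Meyer, 2006; Jin & Thielscher, 2007). Glaister (1998) and Chandler & Booth (2019) single out lexicographic revision and its relatives by symmetry and independence principles. Learning plays no part in those characterizations.

We apply the test of the first line to a whole language of postulates from the second. The known universality theorems provide one way of learning everything. They leave open whether quite different ways exist, governed by postulates that lexicographic revision violates. We show that, within the scope described next, they do not.

Our agents satisfy the AGM condition for single revisions. They need not be history-independent, computable, or invariant under renaming. Data are finite sets of atoms. Postulates quantify universally over worlds and inputs, may form conjunctions of inputs, and may refer to the beliefs and plausibility orders reached along several input sequences. We call a postulate *guarded* if it neither compares two refuted worlds nor concerns beliefs after inconsistent data.

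The main result (Theorem 5.1) says that a set of guarded postulates allows universal learning from truthful data exactly when lexicographic revision satisfies it on finite linear orders. It rests on a Ramsey-type theorem (Theorem 4.9), which finds a copy of conditioning inside every agent that learns a suitable finite state. In Section 6 we obtain the classification without the guard, for streams with finitely many errors that are refuted by later true data. We also show that the guard is needed for truthful data, and that the reduction to finite states fails when atoms arrive one at a time.

**Standards Beyond AGM** Gierasimczuk takes up a suggestion discussed by Rott: perhaps no objective standard governs the choice among revision policies once AGM is satisfied. Her reply is to compare policies by reliability. This reply could have led to a new plurality, with many standards that each allow learning but cannot be combined. In the two settings just described this does not happen. Postulates that are separately compatible with universal learning are jointly compatible with it.

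## 1 Iterated Belief Revision

Let PROP be a countably infinite set of atoms. A *world* is a subset of PROP, and an *epistemic state* $S$ is a nonempty set of worlds. A *datum* is a finite set $\rho\subseteq\mathrm{PROP}$, read as a conjunction, and $\|\rho\|=\{s\in S:\rho\subseteq s\}$.

For a finite data sequence $\sigma$, let $\mathrm{set}(\sigma)$ be the union of its members and let $\|\sigma\|=\|\mathrm{set}(\sigma)\|$. Worlds outside $\|\sigma\|$ are *refuted* by $\sigma$, and $\sigma$ is *sound* if $\|\sigma\|\ne\emptyset$. We write $*$ for concatenation. An infinite stream $\varepsilon$ of data is *sound and complete* for $s$ if $\mathrm{set}(\varepsilon)=s$.

**Definition 1.1.** An *agent* on $S$ assigns a total preorder $\le_\sigma$ on $S$ to every data sequence $\sigma$. Its *conjecture* is $L(\sigma)=\min_{\le_\sigma}S$. It is an *AGM agent* if
$$L(\sigma*\rho)=\min\nolimits_{\le_\sigma}\|\rho\|\qquad\text{whenever }\|\rho\|\neq\emptyset. \tag{AGM}$$
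A *policy* assigns an agent to every epistemic state. It is an *AGM policy* if all these agents are AGM agents.

This condition is the usual semantic form of the postulates of Alchourrón, Gärdenfors, & Makinson (1985). It fixes the best worlds of the new order and leaves the rest free. A policy combines a revision method with a choice of priors.

**Definition 1.2.** A map $L$ from data sequences to subsets of $S$ *identifies* $S$ if, for every $s\in S$, its values are eventually $\{s\}$ along every sound and complete stream for $s$ (Gold, 1967). A state is *identifiable* if some map identifies it. A policy is *universal* if its conjectures identify every identifiable state.

Every finite state is identifiable: conjecture an unrefuted world that is minimal under inclusion.

**Definition 1.3.** A datum *separates* two worlds if it is true in exactly one of them. The *lexicographic agent* with linear prior $\preceq$ compares two worlds after $\sigma$ by the last datum of $\sigma$ that separates them, preferring the world where it is true. If there is no such datum, it compares them by $\preceq$.

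This is an AGM agent, and all its orders are linear. After a sound sequence the unrefuted worlds come first, in their prior order. Its conjectures are then those of conditioning.

**Proposition 1.4** (Gierasimczuk, 2010, Theorems 4.5.14 and 4.5.15 and their proofs). *Every identifiable state $S$ has a linear order $\preceq$ and finite sets $D_s\subseteq s$ such that $D_s\subseteq t$ implies $s\preceq t$, for all $s,t\in S$. The lexicographic agent with this prior identifies $S$.*

The cited construction, based on the tell-tales of Angluin (1980), gives a partial order with this property. Any linear extension has it too.

## 2 Postulates

We use world variables $x,y,\dots$ and data variables $\alpha,\beta,\dots$. A *term* is a finite conjunction of data variables, possibly the empty conjunction $\top$. It denotes the union of the corresponding data. A *path* $\pi$ is a finite sequence of terms, and $\bigwedge\pi$ is their conjunction.

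**Definition 2.1.** The *atomic formulas*, and their meanings for an agent at a history $\tau$, are as follows. Here $\mu,\nu$ are terms.

| Formula | Meaning |
|---|---|
| $x=y$ | the two worlds are equal |
| $x\models\mu$ | $x\in\Vert\mu\Vert$ |
| $\mu\models\nu$ | $\Vert\mu\Vert\subseteq\Vert\nu\Vert$ |
| $\mathrm{Con}(\mu)$ | $\Vert\mu\Vert\ne\emptyset$ |
| $x\le_\pi y$ | $x\le_{\tau*\pi}y$ |
| $\mathrm{Best}_\pi(x)$ | $x\in L(\tau*\pi)$ |
| $B_\pi\mu$ | for some $s\in S$, every $t\le_{\tau*\pi}s$ satisfies $\mu$ |

A *postulate* is a Boolean combination of atomic formulas. An agent *obeys* it if it is true at every history under every assignment of worlds and data. A policy obeys it if all its agents do.

We omit the empty path, and write $x<_\pi y$ for $\neg(y\le_\pi x)$. The clause for $B$ is the standard one for orders that need not be well-founded. A different formal language of postulates, for single revisions, is used by Turán & Yaggie (2014) to study axiomatizability.

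**Definition 2.2.** A postulate is *guarded* if it is equivalent to one in which:

1. each formula $x\le_\pi y$ occurs only in conjunction with $(x\models\bigwedge\pi)\vee(y\models\bigwedge\pi)$;
2. each formula $\mathrm{Best}_\pi(x)$ or $B_\pi\mu$ occurs only in conjunction with $\mathrm{Con}(\bigwedge\pi)$.

For the empty path the guards are always true. Here are some familiar postulates.

- (C1) $\ x\models\alpha\wedge y\models\alpha\ \to\ (x\le y\leftrightarrow x\le_\alpha y)$.
- (C2) $\ x\not\models\alpha\wedge y\not\models\alpha\ \to\ (x\le y\leftrightarrow x\le_\alpha y)$.
- (Independence) $\ x\models\alpha\wedge y\not\models\alpha\wedge x\le y\ \to\ x<_\alpha y$.
- (Recalcitrance) $\ x\models\alpha\wedge y\not\models\alpha\ \to\ x<_\alpha y$.
- (Conjunction) $\ \mathrm{Con}(\alpha\wedge\beta)\ \to\ (\mathrm{Best}_{\alpha,\beta}(x)\leftrightarrow\mathrm{Best}_{\alpha\wedge\beta}(x))$.

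All except (C2) are guarded, as are the other two Darwiche–Pearl postulates.

**Definition 2.3.** A *chain model* has domain $[n]=\{1,\dots,n\}$ for some $n\ge1$. It assigns points to the world variables and arbitrary subsets to the data variables. Conjunction is intersection, and $\le_\pi$ is the result of revising the natural order lexicographically along $\pi$. The atomic formulas are read as above. A postulate is *valid* if it is true in every chain model.

## 3 Valid Postulates Allow Learning

Validity refers to finite orders, whereas universal learning needs priors that are not well-founded (Gierasimczuk, 2010, Proposition 4.5.17). We first check that this makes no difference.

**Proposition 3.1.** *A lexicographic agent with a linear prior obeys every valid postulate.*

*Proof.* Fix a postulate, a history $\tau$ and an assignment. We build a chain model that gives the same truth values to the atomic formulas of the postulate. Order $S$ by the linear order $\le_\tau$. Let $\mathcal D$ be the finite set of data denoted by terms in the variables of the postulate.

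For $\delta\in\mathcal D$ with $\|\delta\|\ne\emptyset$, let $\Phi_\delta$ consist of those members of $\mathcal D$ that hold throughout some nonempty initial segment of $\|\delta\|$. Fix one such segment $I_\delta$ on which all of $\Phi_\delta$ holds.

Whenever $\|\delta\|$ has no least element, add a new point $m_\delta$ that satisfies exactly the data in $\Phi_\delta$. This respects conjunction, entailment and inconsistency among members of $\mathcal D$. Insert $m_\delta$ after the worlds that precede all of $\|\delta\|$ and before the other worlds. Order new points at the same cut by increasing $|\Phi_\delta|$, breaking ties arbitrarily.

We claim that the first point satisfying $\delta$ satisfies exactly $\Phi_\delta$. Moreover, it is the least world of $\|\delta\|$ if there is one, and a new point otherwise. To see this, suppose that a new point $m_\gamma$ satisfies $\delta$. Then $I_\gamma\subseteq\|\delta\|$.

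- If $\|\delta\|$ has a least world, that world precedes all of $\|\gamma\|$, and hence precedes $m_\gamma$.
- Otherwise the cut of $\gamma$ is no earlier than the cut of $\delta$. If they coincide, then $I_\gamma\cap I_\delta$ is a nonempty initial segment of $\|\gamma\|$, so $\Phi_\delta\subseteq\Phi_\gamma$. Thus $m_\gamma$ can precede $m_\delta$ only if $\Phi_\gamma=\Phi_\delta$.

This proves the claim.

Keep the values of the world variables, the first point of each consistent $\delta$, and a witness for each failed entailment within $\mathcal D$. This is a chain model. It preserves equality, satisfaction, entailment and consistency. It preserves each formula $x\le_\pi y$, since that depends only on the initial comparison of $x$ and $y$ and on the data they satisfy.

It remains to consider beliefs. Scan a path $\pi$ from right to left, starting from $\top$ and conjoining each term that keeps the result consistent. This produces the same $\delta\in\mathcal D$ in both structures. After revision along $\pi$, the points satisfying $\delta$ form an initial segment and retain their old order. By the claim, $\mathrm{Best}_\pi(x)$ and $B_\pi\mu$ are preserved. □

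## 4 Convergence and Conditioning

We now turn to the converse. A successful agent need not resemble conditioning on a given state. For example, on a finite state in which no world includes another, it may keep the unrefuted worlds first and reorder all of them except its conjecture at every step. We will build a state on which no such reordering can avoid a copy of conditioning.

Throughout this section (AGM) is used only when $\sigma*\rho$ is sound. The results therefore also cover methods that delete worlds, if the deleted worlds are regarded as one last level.

### 4.1 Epistemic States from Partial Orders

We use convergence only through the following lemma. The device of withholding further distinguishing data is a familiar one (compare Baccini et al., 2025, Lemma 4).

**Lemma 4.1.** *Let an AGM agent identify a finite state whose worlds are finite. If $s\in\|\sigma\|$, $t\neq s$ and $s\setminus t\subseteq\mathrm{set}(\sigma)$, then $s<_\sigma t$.*

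*Proof.* Put $\rho=s\cap t$. The stream $\sigma*\rho*\rho*\cdots$ is sound and complete for $s$. By (AGM), the conjecture $L(\sigma*\rho)=\min_{\le_\sigma}\|\rho\|$ is a nonempty subset of $\|\rho\|$, so repeating $\rho$ never changes it. It must therefore be $\{s\}$. Since $t\in\|\rho\|$, we have $s<_\sigma t$. □

Let $(Q,\sqsubseteq)$ be a finite partial order. Write ${\uparrow}x=\{y:x\sqsubseteq y\}$, and call upward closed sets *up-sets*. Regard the elements of $Q$ as atoms, and put
$$S_Q=\{Q\setminus{\uparrow}x: x\in Q\}.$$
We identify $x$ with the world $Q\setminus{\uparrow}x$, and an up-set $U$ with the datum $Q\setminus U$. Then $\|U\|=U$, and conjunction of data is intersection of up-sets. For a sequence $\sigma$ of up-sets, Lemma 4.1 becomes:
$$x\in\|\sigma\|,\quad z\neq x,\quad {\uparrow}z\cap\|\sigma\|\subseteq{\uparrow}x\qquad\Longrightarrow\qquad x<_\sigma z. \tag{1}$$

We will enlarge partial orders repeatedly, and must control the elements that lie outside an embedded copy. For an order embedding $f:P\to P'$ and $T\subseteq P$, let $\hat f(T)$ be the upward closure of $f[T]$. Note that $\hat f({\uparrow}x)={\uparrow}f(x)$ and $\widehat{gf}=\hat g\hat f$.

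**Definition 4.2.** An order embedding $f:P\to P'$ is *tame* if:

- (a) $\hat f(T\cap U)=\hat f(T)\cap\hat f(U)$ for all up-sets $T,U$ of $P$;
- (b) for every $z\in P'$ there is $y\in P$ with ${\uparrow}z\cap\hat f(P)\subseteq{\uparrow}f(y)$.

An up-set $U'$ of $P'$ *extends* an up-set $U$ of $P$ along $f$ if $U'\cap\hat f(P)=\hat f(U)$.

**Lemma 4.3.** *Let $f:P\to P'$ and $g:P'\to P''$ be tame.*

1. *If $U'$ extends $U$, then $f(x)\in U'$ iff $x\in U$, and $U'\cap\hat f(T)=\hat f(U\cap T)$ for every up-set $T$. An intersection of extensions extends the intersection.*
2. *The map $gf$ is tame. If $U''$ extends $U'$ and $U'$ extends $U$, then $U''$ extends $U$.*

*Proof.* Part 1 follows from (a) and the definitions. For part 2, property (a) clearly passes to $gf$. Given $z\in P''$, apply (b) for $g$ to obtain $y'\in P'$, and then (b) for $f$ at $y'$ to obtain $y\in P$. Then
$${\uparrow}z\cap\hat g\hat f(P)\subseteq\hat g({\uparrow}y')\cap\hat g\hat f(P)=\hat g\big({\uparrow}y'\cap\hat f(P)\big)\subseteq{\uparrow}gf(y).$$
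Finally, part 1 gives $U''\cap\hat g\hat f(P)=\hat g(U'\cap\hat f(P))=\hat g\hat f(U)$. □

### 4.2 Expansions

Suppose we want the agent to prefer $x$ to an incomparable element $y$. Make one copy of the pair for each vertex of a graph, and put each copy of $x$ below the neighbouring copies of $y$. By (1), the preference can fail in a copy only if its $x$ is strictly less plausible than every neighbouring $x$. Such copies form an independent set of the graph, so they can be made rare.

This is the mechanism of the standard example in the dimension theory of partial orders (Dushnik & Miller, 1941). Ramsey theory also provides copies of a partial order on which a linear extension has a prescribed form (Nešetřil & Rödl, 1984; Paoli, Trotter, & Walker, 1985). Our problem has two further difficulties. The order depends on the data, so the data must not reveal which copy is being tested. Also, the agent may conjecture a world outside the copy, even a refuted one. The next construction deals with both.

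A *sorted order* is a finite partial order whose elements have integer *sorts*, such that $x\sqsubset y$ implies that $x$ has smaller sort than $y$.

**Definition 4.4.** Let $P$ be a sorted order. A *$w$-link* is a pair $c=(x_c,V_c)$, where $x_c$ has sort $w$ and $V_c$ is a possibly empty up-set, such that:

- (L1) every element of $V_c$ has sort greater than $w$;
- (L2) $V_c\subseteq{\uparrow}y$ for some $y\in P$;
- (L3) ${\uparrow}q\cap V_c=\emptyset$ for every $q\sqsubseteq x_c$.

Let $C$ be the set of all $w$-links, and let $G$ be a finite triangle-free graph. An *index* is a function $i$ from $C$ to the vertices of $G$, and $I$ is the set of indices. Write $i\sim_c j$ if $i$ and $j$ agree off $c$ and their values at $c$ are adjacent. The *expansion of $P$ at sort $w$* is $P\times I$, with sorts inherited from $P$, ordered by
$$(p,i)\sqsubseteq(q,j)\quad\text{iff}\quad(i=j\text{ and }p\sqsubseteq q)\ \text{ or }\ \exists c\,(i\sim_c j,\ p\sqsubseteq x_c,\ q\in V_c).$$

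A relation of the second kind leads from sort at most $w$ to sort greater than $w$, so two of them cannot be composed. Composing one with a relation of the first kind gives another of the second kind. Hence the expansion is a sorted order.

Put $f_i(p)=(p,i)$. This is an order embedding, and for every up-set $U$,
$$\hat f_i(U)=(U\times\{i\})\ \cup\ \bigcup\{V_c\times\{k\}: k\sim_c i,\ x_c\in U\}. \tag{2}$$
We call $\hat f_i(U)$ the *narrow extension* of $U$. A link $c$ is *inside* $U$ if $x_c\in U$ and $V_c\subseteq U$. The *wide extension* of $U$ is
$$W_i(U)=\bigcup\{\hat f_j(U): j\text{ agrees with }i\text{ at every link not inside }U\}.$$
Thus $W_i(U)$ does not depend on the value of $i$ at any link inside $U$.

**Lemma 4.5.** *Each $f_i$ is tame, and both $\hat f_i(U)$ and $W_i(U)$ extend $U$ along $f_i$.*

*Proof.* By the *fibre* of a set over $k$ we mean the set of $p$ such that $(p,k)$ belongs to it. Property (a) follows from (2), fibre by fibre.

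For (b), let $z=(y,j)$ and put
$$Z={\uparrow}z\cap\hat f_i(P)=\hat f_j({\uparrow}y)\cap\hat f_i(P).$$
If $j=i$, then $Z={\uparrow}f_i(y)$. There are two other cases.

*Case 1: $j\sim_c i$ for some $c$.* As $G$ is triangle-free, $i$ and $j$ have no common neighbour. So $Z$ has nonempty fibres at most over $i$ and $j$. If $y\sqsubseteq x_c$, the fibre over $j$ is ${\uparrow}y\cap V_c$, which is empty by (L3). Then $Z=V_c\times\{i\}$, and (L2) gives the required element. If $y\not\sqsubseteq x_c$, the fibre over $i$ is empty, and $Z\subseteq V_c\times\{j\}\subseteq{\uparrow}f_i(x_c)$.

*Case 2: $i$ and $j$ are distinct and are not neighbours.* Then $Z$ lies over their common neighbours. Its part over an index $k\sim_c i$ is contained in ${\uparrow}f_i(x_c)$. So we are done unless two different links $c,c'$ contribute nonempty parts in this way. In that event $i$ and $j$ differ exactly at $c$ and $c'$. A nonempty fibre over the index $k$ with $i\sim_c k\sim_{c'}j$ requires $y\sqsubseteq x_{c'}$. Symmetrically, $y\sqsubseteq x_c$. Hence $Z\subseteq{\uparrow}f_i(y)$.

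The narrow extension extends $U$ by definition. For the wide extension it suffices to show that $W_i(U)\cap\hat f_i(P)\subseteq\hat f_i(U)$. Let $j$ agree with $i$ at all links not inside $U$.

The fibre of $\hat f_j(U)$ over $i$ is $U$, or empty, or $V_c$ for a link $c$ with $j\sim_c i$. In the last case $c$ is inside $U$. So this fibre is contained in $U$.

Now suppose that the fibre of $\hat f_j(U)$ over some $k\sim_c i$ is nonempty. By (2), we need only show that $x_c\in U$. This is clear if $c$ is inside $U$. Otherwise $j(c)=i(c)\ne k(c)$. The fibre can then be nonempty only if $j\sim_c k$ and $x_c\in U$. □

### 4.3 The Test State

Fix $n,\ell\ge1$, and put $N=\{0,1,\dots,n\}$. We build a tower of sorted orders. Start with $F_n=\{r_n\}$, where $r_n$ has sort $n$. For $v=n-1,\dots,0$, obtain $F_v$ from $F_{v+1}$ as follows.

1. For $w=v+1,\dots,n$ in turn, replace the current order by its expansion at sort $w$. We call this *step $(v,w)$*.
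2. Add a new element $r_v$ of sort $v$, incomparable with all the others.

Let $Q=F_0$. The test state is $S_Q$.

We must specify the graphs. Let $m$ be the number of sequences of at most $\ell$ subsets of $N$. At a step with input $P$ and set of links $C$, put
$$M=m\,|C|\,2^{(n+1)|P|}.$$
Choose a finite triangle-free graph $G$ in which every independent set has fewer than $|G|/M$ vertices. Such a graph exists for every $M\ge1$ (Erdős, 1959). The state $S_Q$ depends only on $n$ and $\ell$.

A *selection* chooses an index $i$ at every step, and thereby an embedding $f_i$. The inclusion map used in adding $r_v$ is also tame. So a selection determines a tame embedding from every order of the tower into every later one. Let $g_w:F_w\to Q$ be this embedding, and put $e(w)=g_w(r_w)$.

A selection also determines up-sets $H_0,\dots,H_n$, carried along the tower by two rules.

- When $r_v$ is introduced, including the initial $r_n$, it is put into every $H_a$ with $a\ne v$.
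- At step $(v,w)$, the set $H_v$ is replaced by its narrow extension, and every other $H_a$ by its wide extension.

By Lemmas 4.3 and 4.5, later values of $H_a$ extend earlier ones. Using the final values, define for $A\subseteq N$
$$U(A)=\bigcap_{a\in N\setminus A}H_a,\qquad\text{with }U(N)=Q.$$
For $\pi=(A_1,\dots,A_k)$, write $U(\pi)=(U(A_1),\dots,U(A_k))$. Write $\bigcap\pi$ for the intersection of the $A_l$, which is $N$ when $k=0$.

**Lemma 4.6.** *For every selection:*

1. *$U(A\cap A')=U(A)\cap U(A')$, and $e(w)\in U(A)$ iff $w\in A$;*
2. *$U(\emptyset)=\emptyset$;*
3. *if $w=\min A$, then $U(A)\subseteq\hat g_w(F_w)$, and $e(w)$ is the only element of sort $w$ in $U(A)$.*

*Proof.* By Lemma 4.3, $e(w)\in H_a$ iff $a\ne w$. This and the definition of $U$ give part 1.

Consider an intersection $E$ of some of the sets $H_a$, one of which is $H_v$. At a step $(v,u)$ with input $P$, the new value of $E$ extends the old one and is contained in $\hat f_i(P)$. It is therefore the narrow extension of the old value. The element $r_v$ is not added to it.

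The intersection of all the $H_a$ is empty in $F_n$, so it stays empty. This is part 2. For part 3, apply the same observation to $\bigcap_{a<w}H_a$ from $F_w$ onwards. It gives $U(A)\subseteq\hat g_w(F_w)$. All elements of $F_w$ except $r_w$ have sort greater than $w$, and sorts increase strictly upwards. So $e(w)$ is the only element of sort $w$ in $\hat g_w(F_w)$. □

### 4.4 Finding the Copy

Fix an AGM agent that identifies $S_Q$. When discussing a step $(v,w)$, we write $P$ for its input and $i$ for the selected index. We write $K_0,\dots,K_n\subseteq P$ for the values of $H_0,\dots,H_n$ just before the step, and $h:P\times I\to Q$ for the embedding given by the later steps.

**Lemma 4.7.** *There is a selection with the following property at every step $(v,w)$. Let $\pi$ be a sequence of at most $\ell$ subsets of $N$ with $v\in\bigcap\pi$. Let $c$ be a link that is inside $K_a$ for all $a\notin\bigcap\pi$. Then there is $j\sim_c i$ with*
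$$h(x_c,i)\le_{U(\pi)}h(x_c,j).$$

*Proof.* We choose the indices from the last step backwards. At step $(v,w)$ the later indices are fixed, and hence so is $h$. The sets $K_a$ depend on indices not yet chosen, so we provide for all their possible values.

A *test* consists of arbitrary up-sets $K_0,\dots,K_n$ of $P$, together with $\pi$ and $c$ as in the statement. There are at most $M$ tests. Given a test and an index $i$, carry the sets $K_a$ through this step using $i$, and then through the rest of the tower. Let $\sigma(i)$ be the resulting data sequence $U(\pi)$.

Only the sets $K_a$ with $a\notin\bigcap\pi$ enter into $\sigma(i)$. For these $a$ we have $a\neq v$, so the present step uses wide extensions. The link $c$ is inside all these sets. Hence $\sigma(i)$ does not depend on $i(c)$.

Say that $i$ *fails* the test if $h(x_c,j)<_{\sigma(i)}h(x_c,i)$ for all $j\sim_c i$. If $i\sim_c j$, then $\sigma(i)=\sigma(j)$, so $i$ and $j$ cannot both fail. Thus, once the values off $c$ are fixed, the failing values at $c$ form an independent set of $G$. It follows that fewer than $|I|/M$ indices fail the test. Some index therefore fails no test, and we select it. □

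**Lemma 4.8.** *For this selection, let $\pi=(A_1,\dots,A_k)$ satisfy $1\le k\le\ell$, $0\notin A_1$ and $\bigcap\pi\ne\emptyset$. Then*
$$L(U(\pi))=\{e(\min\textstyle\bigcap\pi)\}.$$

*Proof.* We use induction on $k$. Write $\pi=\pi'*A$, and put
$$\sigma=U(\pi'),\qquad J=\textstyle\bigcap\pi',\qquad v=\min J,\qquad w=\min(J\cap A).$$
Then $\|\sigma\|=U(J)$ and $e(w)\in U(J)\cap U(A)$.

If $w=v$, then $\pi'$ is nonempty, because $0\notin A_1$. By induction $L(\sigma)=\{e(w)\}$, and (AGM) preserves this conjecture.

Suppose that $w>v$. By (AGM) it suffices to show that $e(w)<_\sigma z$ for every other $z\in U(A)$. Fix such a $z$. Since ${\uparrow}z\subseteq U(A)$, Lemma 4.6 gives
$${\uparrow}z\cap U(J)\subseteq U(J\cap A)\subseteq\hat g_w(F_w).$$
As $g_w$ is tame, there is $y\in F_w$ with
$${\uparrow}z\cap U(J)\subseteq{\uparrow}g_w(y). \tag{3}$$
If $y=r_w$, then (1) gives $e(w)<_\sigma z$. Assume from now on that $y\neq r_w$.

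Consider step $(v,w)$. Let $g:F_w\to P$ be the selected embedding, so that $g_w=hf_ig$. Put
$$K=\bigcap_{a\in N\setminus J}K_a,\qquad x=g(r_w),\qquad V={\uparrow}g(y)\cap K,$$
where $K=P$ if $J=N$.

*The pair $c=(x,V)$ is a $w$-link.* Condition (L1) holds because $y$ has sort greater than $w$, and (L2) is clear. For (L3), suppose that $q\sqsubseteq x$ and $b\in{\uparrow}q\cap V$. Both $x$ and $b$ lie in ${\uparrow}q\cap\hat g(F_w)$. By tameness, both lie above $g(y')$ for some $y'\in F_w$. Then $y'\sqsubseteq r_w$. Since $r_w$ is incomparable with the rest of $F_w$, we get $y'=r_w$ and
$$b\in{\uparrow}g(r_w)\cap{\uparrow}g(y)=\hat g({\uparrow}r_w\cap{\uparrow}y)=\emptyset,$$
a contradiction.

*There is an intermediate world.* For $a\notin J$ we have $a\ne w$, so $x\in K_a$. Also $V\subseteq K_a$. Thus $c$ is inside each such $K_a$. Lemma 4.7, applied to $\pi'$, gives $j\sim_c i$ such that
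$$e(w)=h(x,i)\le_\sigma t,\qquad\text{where }t=h(x,j).$$

*This world is preferred to $z$.* We check the three hypotheses of (1).

First, $(x,j)\in W_i(K_a)$ for every $a\notin J$, so $t\in U(J)$.

Second, $t$ has sort $w$ and differs from $e(w)$. By Lemma 4.6, $t\notin U(J\cap A)$. Hence $t\notin U(A)$, and so $t\ne z$.

Third, $U(J)$ extends $K$ along $hf_i$. By (3) and Lemma 4.3,
$${\uparrow}z\cap U(J)\subseteq{\uparrow}g_w(y)\cap U(J)=\widehat{hf_i}(V)\subseteq{\uparrow}t.$$
The last inclusion holds because $(x,j)$ lies below every element of $V\times\{i\}$.

Therefore $e(w)\le_\sigma t<_\sigma z$. □

**Theorem 4.9.** *For all $n,d\ge1$ there is a finite epistemic state $S_{n,d}$ with the following property. For every AGM agent that identifies it, there are a data sequence $\tau$, distinct worlds $e(1),\dots,e(n)\in\|\tau\|$, and data $\rho(A)$ for $A\subseteq[n]$, such that:*

1. *$\rho([n])=\emptyset$, $\ \rho(A\cap A')=\rho(A)\cup\rho(A')$, and $\|\rho(\emptyset)\|=\emptyset$;*
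2. *$e(w)\in\|\rho(A)\|$ iff $w\in A$.*

*Moreover, let $A_1,\dots,A_k\subseteq[n]$, with $0\le k\le d$, have nonempty intersection $J$ (with $J=[n]$ if $k=0$), and put $\sigma=\tau*\rho(A_1)*\cdots*\rho(A_k)$. Then:*

3. *$L(\sigma)=\{e(\min J)\}$;*
4. *$e(w)<_\sigma e(u)$ whenever $w\in J$ and either $u\notin J$ or $u>w$.*

*Proof.* Take the test state with $\ell=d+2$ and the selection of Lemma 4.7. Let $\tau$ consist of the single datum $U([n])$. Let $\rho(A)$ be the datum corresponding to $U(A)$ when $A\ne[n]$. Let $\rho([n])$ be the empty datum, which corresponds to $U(N)$.

Lemma 4.6 gives parts 1 and 2, and Lemma 4.8 gives part 3. For part 4, append $U(\{w,u\})$ to $\sigma$. By Lemma 4.8 the conjecture becomes $\{e(w)\}$. Since $e(u)$ also satisfies the appended datum, (AGM) gives $e(w)<_\sigma e(u)$. □

**Summary** Every AGM agent that learns $S_{n,d}$ behaves like conditioning on some $n$ worlds, for all consistent sequences of up to $d$ propositions about them. The same worlds and data serve for all these sequences, and the agent's conjectures stay among these worlds.

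## 5 The Classification of Postulates

**Theorem 5.1.** *For a set $\Theta$ of guarded postulates, the following are equivalent.*

1. *Some universal AGM policy obeys $\Theta$.*
2. *Every finite epistemic state is identified by some AGM agent that obeys $\Theta$.*
3. *Every member of $\Theta$ is valid.*

*Proof.* Finite states are identifiable, so 1 implies 2. By Propositions 1.4 and 3.1, 3 implies 1; on states that are not identifiable we use any linear prior.

To show that 2 implies 3, let $\theta\in\Theta$ be written in guarded form, and suppose that it fails in a chain model on $[n]$. Let $d\ge1$ bound the lengths of its paths. Take any AGM agent that identifies $S_{n,d}$, and apply Theorem 4.9. Transfer the assignment of the chain model by $e$ and $\rho$, and evaluate $\theta$ at $\tau$.

By parts 1 and 2 of that theorem, the transfer respects conjunction and preserves equality, satisfaction, entailment and consistency. In particular, it preserves all guards. Where its guard holds, an order formula is preserved by part 4, and a formula $\mathrm{Best}_\pi(x)$ or $B_\pi\mu$ by part 3. Hence the agent violates $\theta$. □

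The violation occurs at a sound history and involves only worlds unrefuted at that history. So the theorem is unchanged if obedience is required only in such situations.

Call a set of postulates *compatible* if some universal AGM policy obeys it.

**Corollary 5.2.** *Any union of compatible sets of guarded postulates is compatible. The valid guarded postulates form the largest such set. Compatibility of a postulate written in guarded form is coNP-complete.*

*Proof.* The first two statements follow from Theorem 5.1. For the third, take a chain model that falsifies $\theta$. Keep the values of the world variables, the first point of each order mentioned, and witnesses for the true consistency formulas and the false entailments. If nothing has been kept, keep any point. Lexicographic revision commutes with restriction, so $\theta$ is still false. The new model has size linear in $\theta$, so invalidity is in NP. For hardness, a Boolean combination of formulas $x\models\alpha_1,\dots,x\models\alpha_k$ is valid iff it is a tautology. □

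For one-step postulates in the Darwiche–Pearl framework, the guard is unnecessary.

**Corollary 5.3.** *Theorem 5.1 also holds for every set of postulates that contains* (C2) *and uses only paths of length at most one.*

*Proof.* We must preserve the unguarded formulas in the proof that 2 implies 3. If two of the worlds $e(w)$ both falsify $\rho(A)$, then (C2) keeps their order, as lexicographic revision does. If $A=\emptyset$, every world falsifies $\rho(A)$. Then (C2) keeps the whole order, and with it the conjecture and beliefs. □

Gierasimczuk attributes the weakness of minimal revision to *strong conservatism*, the refusal to change the order on receiving data that are already believed. Theorem 4.9 shows how large such changes must be.

**Corollary 5.4.** *For every $k\ge1$ there is a finite state on which every AGM agent that identifies it has a history $\tau$, a datum $\rho$ believed at $\tau$, and worlds*
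$$y_1<_\tau x_1<_\tau y_2<_\tau x_2<_\tau\cdots<_\tau y_k<_\tau x_k$$
*such that every $x_i$ precedes every $y_j$ after $\tau*\rho$.*

*Proof.* Use $S_{2k+1,1}$. Let $\rho=\rho(A)$, where $A$ is the set of odd numbers in $[2k+1]$, and put $y_i=e(2i)$ and $x_i=e(2i+1)$. □

### 5.1 The Role of the Assumptions

The guard cannot be removed from Theorem 5.1. Modify lexicographic revision so that each datum also reverses the order of the worlds that falsify it. This is an AGM policy, and on sound sequences its conjectures are unchanged. So it is universal. It obeys the invalid postulate
$$x\not\models\alpha\wedge y\not\models\alpha\wedge x<y\ \to\ y<_\alpha x.$$
This postulate and (C2) are separately compatible. By Corollary 5.3 they are not jointly compatible.

It also matters that a datum may contain several atoms. Let $\theta_0$ be the following guarded postulate:

> If $y_1<x_1<y_2<x_2$, the $x_i$ satisfy $\alpha$, the $y_i$ do not, and $\neg\mathrm{Best}(y_1)$, then $y_1<_\alpha x_2$.

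It fails in a chain model with five points.

**Proposition 5.5.** *If data contain at most one atom, then every finite state is identified by an AGM agent that obeys $\theta_0$.*

*Proof.* Enumerate PROP. For a set $E$ of atoms, define a linear order $\prec_E$ as follows. At the first atom where two worlds differ, prefer the world that agrees with $E$.

The agent keeps a conjecture $b(\sigma)$. Its order $\le_\sigma$ puts $b(\sigma)$ first and ranks the other worlds by $\prec_{\mathrm{set}(\sigma)}$. The initial conjecture is the $\prec_\emptyset$-least world. Later conjectures are given by (AGM), and unsatisfiable data leave the conjecture unchanged.

Take a sound and complete stream for $s$. As the state is finite, $s$ is eventually $\prec_{\mathrm{set}(\sigma)}$-least. Any later change of conjecture is to $s$, which is never abandoned. So the conjectures converge to some $t$. When $t$ was last adopted, it was $\prec_E$-least in a set containing $s$, where $E\subseteq s$ consists of the atoms seen before that step. All data from that step on are true in $t$, so $s\setminus t\subseteq E$. If $t\neq s$, this gives $s\prec_E t$, a contradiction.

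Now assume the antecedent of $\theta_0$ at $\sigma$, with $\alpha=\{p\}$ and $E=\mathrm{set}(\sigma)$. None of the four worlds is the old conjecture, and neither $y_1$ nor $x_2$ is the new one. So their order can change only if $p\notin E$ and $p$ is the first atom where they differ. The worlds between them then agree on all atoms before $p$. This gives $y_2\prec_E x_1$, a contradiction. □

Thus the implication from 2 to 3 in Theorem 5.1 fails for single atoms, although the two kinds of data make the same states identifiable. In particular, our proof does not transfer to the model of Baltag et al. (2019), where each datum is one observable and every true observable must itself be presented.

## 6 Erroneous Information

When data may be false, a refuted world may be the actual one, and the order among refuted worlds begins to matter. We treat a datum as true or false as a whole, and we allow several later observations to correct it jointly.

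**Definition 6.1.** A stream is *fair* for $s\in S$ if:

1. only finitely many of its data are false in $s$;
2. the union of its true data is $s$;
3. for each occurrence of a false datum there are finitely many later true data such that no world of $S$ satisfies them together with it.

An agent *fairly identifies* $S$ if its conjectures converge to $\{s\}$ on every fair stream for every $s\in S$.

This definition differs from Gierasimczuk's, which works literal by literal. If negative literals are treated as further atoms, every stream of single literals that is fair in her sense is fair in ours. For larger data, her definition also counts true literals that occur only within a false datum. Ours does not, because lexicographic revision discards them: over all valuations of $p$ and $q$, it makes the same conjecture after $(\{p,q\},\{\bar p\})$ as after $(\{p,\bar q\},\{\bar p\})$.

**Theorem 6.2.** *For any set $\Theta$ of postulates, guarded or not, the following are equivalent.*

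1. *Some AGM policy that obeys $\Theta$ fairly identifies every identifiable state.*
2. *Every finite state is fairly identified by some AGM agent that obeys $\Theta$.*
3. *Every member of $\Theta$ is valid.*

*Proof.* Clearly 1 implies 2.

Assume 3, and take the lexicographic agent of Proposition 1.4. It obeys $\Theta$ by Proposition 3.1. On a fair stream for $s$, let $\sigma$ be long enough to contain all false data, their corrections, and true data covering $D_s$. Let $t\ne s$. If no datum of $\sigma$ separates $s$ and $t$, then $D_s\subseteq t$, so $s<_\sigma t$. Otherwise consider the last separating datum. If it were false in $s$, then $t$ would satisfy it and all later true data in $\sigma$, which is impossible. So again $s<_\sigma t$. This proves 1.

Assume 2. Let $Q$ be the antichain on $[n]$, so that every subset of $[n]$ is a datum for $S_Q$. Take an AGM agent that obeys $\Theta$ and fairly identifies $S_Q$. Let $\sigma$ be any sequence of subsets of $[n]$. We claim that $x<_\sigma y$ whenever the last member $X$ of $\sigma$ that separates $x$ and $y$ contains $x$.

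Continue $\sigma$ by repeating $\{x,y\}$ forever. This stream is fair for $x$. Indeed, $X\cap\{x,y\}=\{x\}$, so its true data contain all atoms of $x$. A false datum that omits $y$ is corrected by $\{x,y\}$. A false datum that contains $y$ separates $x$ and $y$. It therefore occurs before $X$, and is corrected by $X$ and $\{x,y\}$ together. As in Lemma 4.1, the conjecture is constant from the first repetition on, so it equals $\{x\}$. By (AGM), $x<_\sigma y$.

Now put $\tau=(\{n\},\{n-1\},\dots,\{1\})$. By the claim, for every sequence $\pi$ of subsets, $\le_{\tau*\pi}$ is the lexicographic revision of the natural order along $\pi$. So every chain model on $[n]$ is realized at $\tau$ and must satisfy $\Theta$. Since $n$ was arbitrary, 3 follows. □

**Summary** For fair streams there is a largest set of postulates that allows universal AGM learning. It contains linearity, (C1), (C2) and Recalcitrance. The agents that obey all of it are therefore exactly the lexicographic agents with linear priors.

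## 7 Conclusions and Perspectives

For AGM agents learning from finite conjunctions of atoms, we have determined which guarded postulates are restrictive. The criterion is a finite check on lexicographic revision, and it covers postulates of every iteration depth. The same criterion applies to all one-step postulates in the presence of (C2), and to all postulates of our language when learning must succeed on fair streams.

The results do not say that every reliable agent is lexicographic. They say that, within these classes, no reliable policy can follow a general rule that lexicographic revision breaks on a finite linear order. Someone who defends such a rule must accept that some finite epistemic state becomes unlearnable.

Three questions remain. The first is to classify the compatible postulates for single observations, where Proposition 5.5 shows that finite states no longer force conditioning. The second is to admit negation and disjunction of inputs. The third concerns size: our test states grow very quickly with $n$, and we do not know how small a state witnessing the restrictiveness of a guarded postulate can be.
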